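# Non-stationary Gaussian Process regression over discrete probability measures: on the number of Wasserstein Squared Exponential kernels needed for a local length-scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Euclidean space, the length-scale of the Squared Exponential kernel can vary freely from one input to another. Candelieri, Ponti and Archetti related this kernel to a Wasserstein Squared Exponential (WSE) kernel on univariate discrete measures, with length-scales that depend on the *pair* of inputs. We determine when a length-scale can instead be assigned to each input. For the WSE kernel, this is possible on two support points and impossible on three or more, whatever averaging rule and normalizing factor are used. For a sum of $r$ WSE kernels, it is possible exactly when $r$ reaches a finite threshold that depends only on the support. The threshold is at least $\frac12m\log_2m-O(m)$ on every support of $m$ points, and it equals $\frac12m\log_2m+O(m)$ on equally spaced supports. The same threshold decides whether the reproducing kernel Hilbert space contains the constants, and whether it is independent of the length-scale.

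## 1 Introduction

### 1.1 Motivation

A common way to make a Gaussian Process (GP) non-stationary is to give every input its own length-scale. For the Squared Exponential (SE) kernel on $\mathbb R^d$, the function

$$
k(x,y)=\left(\frac{2\rho(x)\rho(y)}{\rho(x)^2+\rho(y)^2}\right)^{d/2}\exp\left(-\frac{\|x-y\|^2}{\rho(x)^2+\rho(y)^2}\right)\tag{1}
$$

is positive semidefinite (PSD) for every positive field $\rho$ (Gibbs, 1997; Higdon et al., 1999; Paciorek and Schervish, 2006). The field can therefore be learned from data without constraints.

Candelieri et al. (2022) consider inputs that are probability measures on $m$ real points. They obtain a non-stationary WSE kernel by choosing length-scales for each pair of measures so as to reproduce the Euclidean SE kernel on the weight vectors. This kernel is valid because it coincides with the Euclidean one, so it leaves no freedom to choose where the length-scale is short or long.

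The natural improvement would be an analogue of (1) for the Wasserstein distance $\mathcal W_2$. It looks within reach, since $\mathcal W_2$ is Hilbertian and the inputs form a finite-dimensional simplex. We show that it exists only for $m=2$, and we quantify how much the kernel must be enriched for larger $m$.

### 1.2 Related works

The WSE kernel with a constant length-scale is PSD on univariate measures (Kolouri et al., 2016; Bachoc et al., 2018). Luo et al. (2026) combine such kernels over several projections. Dolgov and Hanebeck (2018) introduce non-stationarity by multiplying by a kernel on the means, which leaves the length-scale fixed. Treed GPs (Gramacy and Lee, 2008) allow different length-scales on independent regions. Recent non-stationary constructions concern Euclidean inputs (Audone et al., 2026) and graphs (Kumar and Borovitskiy, 2026).

The closest results are those of Guella (2020). For Gaussian kernels with a varying scale on $\mathbb R^d$, he gives a necessary and sufficient condition on the normalizing factor, which becomes more restrictive as $d$ grows. For Matérn kernels, which are continuous mixtures of SE kernels, he gives a construction valid on every Hilbert space. Neither result settles our question. The first uses Fourier analysis on a whole Euclidean space, whereas our simplex, embedded in Hilbert space, contains no line segment. The second uses infinitely many components.

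Steinwart et al. (2006) showed that the reproducing kernel Hilbert space (RKHS) of the Euclidean SE kernel contains no non-zero constant on any set with interior. We know of no earlier threshold on the number of components.

Several tools are borrowed. Probing a squared norm along weakly vanishing directions is the idea behind the Laplacian of Lévy (1951). Our upper bound starts from a pair product in the style of Jastrow (1955). Recurrences like ours were studied by McIlroy (1974), and weighted power sums by Sergeev and Veselov (2004).

### 1.3 Contributions

Write $n=m-1$. We associate an integer $r^*$ with each support and prove the following.

- A sum of $r$ WSE kernels admits a freely varying length-scale if and only if $r\ge r^*$. In that case an explicit formula works (Theorem 1).
- For every support, $r^*$ is finite and $r^*\ge\frac12n\log_2n-\frac12(n-3)$ (Theorem 2). In particular, a single WSE kernel fails as soon as $m\ge3$.
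- For equally spaced supports, $r^*\le\frac12n\log_2n+n$ (Theorem 3). The lower bound is thus sharp, including its leading constant.

### 1.4 Organization of the paper

Sec. 2 fixes the notation. Sec. 3 defines the threshold and proves that it governs non-stationarity. Sec. 4 estimates it, and Sec. 5 works out examples. Sec. 6 discusses limitations.

## 2 Background

### 2.1 Kernels and their Hilbert spaces

We write $\mathcal H(K)$ for the RKHS of a PSD kernel $K$, and $K\preceq L$ when $L-K$ is PSD. The letters $c,C$ denote positive constants, which may depend on the support and on fixed kernel parameters. We use these standard facts (Aronszajn, 1950):

- $\mathcal H(K+L)=\mathcal H(K)+\mathcal H(L)$.
- $\mathcal H(K)\subseteq\mathcal H(L)$ if and only if $K\preceq CL$ for some $C$.
- $KL$ is PSD, and multiplication maps $\mathcal H(K)\times\mathcal H(L)$ boundedly into $\mathcal H(KL)$.
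- The kernel $h(x)h(y)K(x,y)$ has RKHS $h\,\mathcal H(K)$.
- The RKHS of a restricted kernel consists of the restricted functions.

We also use two facts about a non-trivial linear combination of $j$ exponentials $e^{-\theta x}$ with distinct real $\theta$. Each of its zeros has multiplicity at most $j-1$, by the Vandermonde determinant. If its coefficients are real, it has at most $j-1$ real zeros, by Rolle's theorem.

### 2.2 Wasserstein distance between univariate discrete measures

Fix real points $z_0<\dots<z_n$, with $n\ge1$ and gaps $g_i=z_i-z_{i-1}$. Let $\mathcal X$ be the simplex of measures $\alpha=\sum a_i\delta_{z_i}$. We identify $\alpha$ with its cumulative weights $s_i=a_0+\dots+a_{i-1}$, so that $0\le s_1\le\dots\le s_n\le1$. Its quantile function is

$$
Q_\alpha=z_0+\sum_{i=1}^n g_i\mathbf 1_{(s_i,1)}\in L^2(0,1).
$$

For the ground metric $|z-z'|$ one has (Peyré and Cuturi, 2019)

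$$
\mathcal W_2^2(\alpha,\beta)=\|Q_\alpha-Q_\beta\|^2=S(\alpha)+S(\beta)-2\kappa(\alpha,\beta),\tag{2}
$$

where $S(\alpha)=\|Q_\alpha\|^2$ is the second moment and $\kappa(\alpha,\beta)=\langle Q_\alpha,Q_\beta\rangle$.

## 3 On the existence of non-stationary Wasserstein kernels

### 3.1 Kernels definition

A *profile with $r$ components* is a function

$$
f(x)=\sum_{j=1}^r\sigma_j^2e^{-\theta_jx},
$$

with all $\sigma_j>0$ and distinct $\theta_j>0$. The WSE kernel corresponds to $f(x)=e^{-x/2}$. For a constant $\rho>0$, let $\mathcal H_\rho$ be the RKHS of $f(\mathcal W_2^2/\rho^2)$.

Fix a range of length-scales $I=[\rho_-,\rho_+]$, with $0<\rho_-<\rho_+<\infty$. A *rule* is a pair of continuous symmetric functions $A:I^2\to\mathbb R$ and $M:I^2\to(0,\infty)$ with $A(\rho,\rho)=1$ and $M(\rho,\rho)=\rho$. The rule is *valid* for $f$ if

$$
k(\alpha,\beta)=A\big(\rho(\alpha),\rho(\beta)\big)\,f\!\left(\frac{\mathcal W_2^2(\alpha,\beta)}{M(\rho(\alpha),\rho(\beta))^2}\right)\tag{3}
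$$

is PSD for every smooth field $\rho:\mathcal X\to I$. Formula (1) has this form. A rule may be tailored to the support, to $f$ and to $I$.

### 3.2 An algebra of functions and its threshold

Let $\mathcal F$ be the RKHS of $G=\sum_{j=0}^n\kappa^j$. It consists of the continuous functions

$$
F(\alpha)=\sum_{j=0}^n\langle h_j,Q_\alpha^{\otimes j}\rangle,\qquad h_j\in L^2((0,1)^j),\tag{4}
$$

and $\|F\|$ is the least norm of $h=(h_j)$. The minimizing $h$ depends linearly on $F$. With this choice, (4) extends $F$ to a polynomial on complex $L^2(0,1)$. We write $\mathcal F_{\mathbb C}$ for the complexification of $\mathcal F$.

**Lemma 1.**

*(i) $\mathcal F$ is an algebra with bounded multiplication. For $\theta>0$, the RKHS of $e^{-\theta\mathcal W_2^2}$ is $e^{-\theta S}\mathcal F$, and $\kappa e^{-\theta\mathcal W_2^2}\preceq Ce^{-\theta\mathcal W_2^2}$.*

*(ii) For $\psi\in C_c^\infty(\mathbb R^q)$, the map $(F_1,\dots,F_q)\mapsto\psi(F_1,\dots,F_q)$ sends $\mathcal F^q$ continuously into $\mathcal F$.*

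*(iii) $\mathcal F$ contains the functions $p_j=\sum_ig_is_i^j$, $j\ge1$, and a partition of unity subordinate to any open cover of $\mathcal X$.*

**Proof.** For $\tau_1<\dots<\tau_{n+1}$ and every $\alpha$,

$$
\prod_{j=1}^{n+1}\big(Q_\alpha(\tau_j)-z_{j-1}\big)=0.\tag{5}
$$

Otherwise monotonicity would give, in turn, $Q_\alpha(\tau_1)\ge z_1$, $Q_\alpha(\tau_2)\ge z_2$, and finally $Q_\alpha(\tau_{n+1})>z_n$.

Expanding (5) rewrites every function $\langle h,Q_\alpha^{\otimes(n+1)}\rangle$ in the form (4). Hence $\kappa^{n+1}\preceq CG$, so $\kappa G\preceq CG$, and then $\kappa^jG\preceq C^jG$ for all $j$. It follows that $G^2\preceq CG$ and $cG\preceq e^{2\theta\kappa}\preceq CG$. Together with (2), these inequalities give (i).

Part (ii) is proved in Appendix A.

Finally, $p_j=z_n-\int_0^1j\tau^{j-1}Q_\alpha(\tau)\,d\tau$ belongs to $\mathcal F$, and these functions separate points. By compactness and (ii), $\mathcal F$ contains non-negative bumps supported in any neighbourhood of any point. Dividing finitely many of them by their positive sum gives (iii). QED.

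A *relation at $\alpha$* is an entire map $P:\mathbb C\to\mathcal F_{\mathbb C}$, written $P(x,\beta)$, such that

$$
P(S(\beta),\beta)=0\quad\text{for all }\beta\in\mathcal X\text{ near }\alpha.
$$

Its *order* is the multiplicity of the zero $x=S(\alpha)$ of $P(\cdot,\alpha)$, which is infinite if that function vanishes identically. Let $o(\alpha)$ be the least order of a relation at $\alpha$. The **threshold** of the support is

$$
r^*=\sup_{\alpha\in\mathcal X}o(\alpha).
$$

It measures how far the second moment is from belonging to $\mathcal F$.

### 3.3 Non-stationarity via the threshold

**Theorem 1.** *For any profile with $r$ components and any range $I$, the following are equivalent:*

*(a) $r\ge r^*$;*

*(b) a valid rule exists;*

*(c) the set $\mathcal H_\rho$ is the same for all $\rho>0$;*

*(d) $\mathcal H_1$ contains the constants.*

*When they hold, the following rule is valid for every sufficiently large $\gamma$, even for discontinuous fields:*

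$$
M(\rho,\rho')=\sqrt{\rho\rho'},\qquad A(\rho,\rho')=A_\gamma\big(\log(\rho/\rho')\big),\qquad A_\gamma(x)=(1+\gamma|x|)e^{-\gamma|x|}.\tag{6}
$$

**Proof.** By Lemma 1, $\mathcal H_\rho=\sum_je^{-\theta_jS/\rho^2}\mathcal F$.

*Step 1: if (a) fails, so do (b), (c) and (d).* Choose $\alpha$ with $o(\alpha)>r$. Then there is no relation at $\alpha$ for which $P(\cdot,\alpha)$ is a non-trivial combination of at most $r+1$ exponentials.

An identity $e^{-\theta S}=\sum_je^{-\theta_jS}F_j$, with $\theta\notin\{\theta_j\}$, would give such a relation. Hence $e^{-\theta S}\notin\mathcal H_1$. Taking $\theta=0$ refutes (d), and taking $\theta>0$ refutes (c).

Suppose that a valid rule has $A(\rho_1,\rho_2)\ne0$ for some $\rho_1\ne\rho_2$. By symmetry we may assume that $\bar\rho=M(\rho_1,\rho_2)$ differs from $\rho_1$. Put $\theta_j'=\theta_j/\bar\rho^2$. Some $\theta'_{j_0}$ lies outside $\{\theta_j/\rho_1^2\}$.

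Choose $\beta_1,\dots,\beta_r$ at distinct positive distances from $\alpha$. The matrix $\big(e^{-\theta_j'\mathcal W_2^2(\alpha,\beta_i)}\big)_{ij}$ is invertible, so there are $c_i$ with

$$
\sum_ic_ie^{-\theta_j'\mathcal W_2^2(\alpha,\beta_i)}=\delta_{jj_0}.
$$

Take a smooth field equal to $\rho_1$ on a neighbourhood $U$ of $\alpha$ and to $\rho_2$ at every $\beta_i$. Since (3) is PSD, each $k(\cdot,\beta_i)$ agrees on $U$ with an element of $\mathcal H_{\rho_1}$. Thus there are $F_j\in\mathcal F$ for which

$$
P(x,\beta)=\sum_j\sigma_j^2e^{-\theta_j'x}\sum_ic_ie^{2\theta_j'\kappa(\beta,\beta_i)-\theta_j'S(\beta_i)}-\sum_je^{-\theta_jx/\rho_1^2}F_j(\beta)
$$

is a relation at $\alpha$. At $\beta=\alpha$, the first sum reduces to a non-zero multiple of $e^{-\theta'_{j_0}x}$. This is a relation of the excluded kind.

Therefore $A$ vanishes off the diagonal, which contradicts its continuity.

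*Step 2: (a) implies (c) and (d).* We claim that $\phi(S)\in\mathcal H_\rho$ for every entire $\phi$ that is real on $\mathbb R$. The argument is a form of Weierstrass division. After rescaling the $\theta_j$, we may take $\rho=1$.

Fix $\alpha$ and a relation $P$ at $\alpha$ of order $o\le r$. Let $\Gamma$ bound a closed disc, centred at $S(\alpha)$, that contains no other zero of $P(\cdot,\alpha)$. For $\beta$ near $\alpha$, Rouché's theorem gives exactly $o$ zeros of $P(\cdot,\beta)$ in the disc. One of them is $S(\beta)$. Define

$$
\omega_l[\phi](\beta)=\oint_\Gamma\frac{x^l\phi(x)}{P(x,\beta)}\,dx,\qquad0\le l<o.
$$

Near $\alpha$, these functions agree with elements of $\mathcal F_{\mathbb C}$. To see this, replace $1/P$ by $\psi(P)$, where $\psi\in C_c^\infty(\mathbb C)$ equals $1/w$ near the compact set $P(\Gamma,\alpha)$, and apply Lemma 1(ii).

If all $o$ integrals vanish at $\beta$, then $\phi/P(\cdot,\beta)$ has no pole in the disc. Indeed, the sum of its principal parts has a denominator of degree at most $o$ and is $O(|x|^{-o-1})$ at infinity, so it is zero.

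No non-trivial combination of $o$ exponentials has a zero of multiplicity $o$. Hence the matrix $\big(\omega_l[e^{-\theta_jx}](\alpha)\big)_{l<o,\,j\le o}$ is invertible. Cramer's rule and Lemma 1 give $F_j\in\mathcal F_{\mathbb C}$ such that, near $\alpha$,

$$
\omega_l[\phi]=\sum_{j\le o}F_j\,\omega_l[e^{-\theta_jx}],\qquad0\le l<o.
$$

Consequently $\phi(x)-\sum_jF_j(\beta)e^{-\theta_jx}$ vanishes at $x=S(\beta)$. Taking real parts and using a partition of unity proves the claim.

Thus $\mathcal H_\rho$ is the span of all products $\phi(S)F$ with $F\in\mathcal F$. This space contains $1$, does not depend on $\rho$, and is closed under multiplication by $S$.

*Step 3: (a) implies (b).* Let $K=f(\mathcal W_2^2)$ and $K_\alpha=K(\cdot,\alpha)$. The symmetric kernels $L$ with $-cK\preceq L\preceq cK$ for some $c$ are exactly the kernels $\langle TK_\alpha,K_\beta\rangle$, with $T$ bounded and self-adjoint on $\mathcal H_1$. They form a Banach space, whose norm is the least such $c$.

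Multiplication by $\kappa$ is bounded on this space, because $\kappa K\preceq CK$. Multiplication by $S(\alpha)+S(\beta)$ is also bounded. It sends $T$ to $BT+TB^*$, where $B$ is multiplication by $S$ on $\mathcal H_1$, and $B$ is bounded by Step 2 and the closed graph theorem. The space contains the constant kernel, by (d).

By (2), the power series of $f(\lambda\mathcal W_2^2)$ therefore converges in this space for every real $\lambda$. So

$$
f(\lambda\mathcal W_2^2(\alpha,\beta))=\langle T(\lambda)K_\alpha,K_\beta\rangle
$$

with $T$ analytic. By (c), $T(\lambda)$ is positive and boundedly invertible for $\lambda>0$. With $R(u)=T(e^{-2u})^{1/2}$, we can write

$$
T(e^{-u-v})=R(v)\big[\mathrm{Id}+(u-v)E(u,v)\big]R(u),
$$

where $E$ is smooth. Cut $E$ off outside a neighbourhood of $(\log I)^2$. Then

$$
E(u,v)=\iint e^{\mathrm i(pu-qv)}\widehat E(p,q)\,dp\,dq,
$$

with $\|\widehat E\|$ rapidly decreasing.

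We have $A_\gamma(x)=\int e^{\mathrm i\xi x}w(\xi)\,d\xi$, where $w(\xi)=\frac2\pi\gamma^3(\gamma^2+\xi^2)^{-2}$. Given inputs $\alpha_j$ and real coefficients $c_j$, put $u_j=\log\rho(\alpha_j)$ and

$$
y(\xi)=\sum_je^{\mathrm i\xi u_j}c_jR(u_j)K_{\alpha_j}.
$$

The quadratic form of (3), under the rule (6), equals

$$
\int w\|y\|^2\,d\xi+\mathrm i\iiint w'(\xi)\big\langle\widehat E(p,q)y(\xi+p),y(\xi+q)\big\rangle\,d\xi\,dp\,dq.\tag{7}
$$

For $\gamma\ge1$ we have $|w'|\le2w/\gamma$ and $w(\xi)\le4(1+p^2)^2w(\xi+p)$. By Cauchy–Schwarz, the modulus of the second term in (7) is at most the first term times

$$
\frac8\gamma\iint(1+p^2)(1+q^2)\|\widehat E(p,q)\|\,dp\,dq.
$$

This factor is below $1$ for large $\gamma$, independently of the inputs and of the field. QED.

**Corollary 1.1.** *If $r<r^*$, then for every rule there is a smooth field for which no fixed nugget makes all the kernel matrices of (3) PSD.*

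**Proof.** Some kernel matrix has an eigenvalue $-\varepsilon<0$. Replace each input by $q$ distinct inputs sufficiently close to it. By continuity, the new matrix has an eigenvalue below $-q\varepsilon/2$, and $q$ is arbitrary. QED.

**Remark 1.** Step 1 uses the continuity of the rule only in its last line. Below the threshold, a valid discontinuous rule must therefore make inputs with different length-scales independent, as a Treed GP does.

## 4 On the number of kernels

### 4.1 A lower bound for every support

Define $L(1)=0$ and

$$
L(b)=\min_{0<i<b}\big[L(i)+L(b-i)\big]+\lfloor b/2\rfloor.
$$

Consider a block $\{l+1,\dots,l+b\}$ of consecutive coordinates of $s$ and an open interval $J\subseteq(0,1)$. Hold the earlier coordinates fixed at values at most $\inf J$, and the later ones at values at least $\sup J$. The corresponding *slice* of $\mathcal X$ is obtained by letting the block coordinates range over $J$. We say that $P$ *vanishes at* $s$ if $P(S(s),s)=0$.

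**Lemma 2.** *Suppose that an entire map $P:\mathbb C\to\mathcal F_{\mathbb C}$ vanishes on such a slice. Then, for $0\le j\le L(b)$, the map $\partial_x^jP$ vanishes at every point of the slice whose block coordinates are equal.*

**Proof.** We use induction on $b$. The case $b=1$ is the hypothesis. Let $b\ge2$ and $j_0=L(b)-\lfloor b/2\rfloor$. For $u<v$ in $J$ and $0\le i\le b$, let $s^i$ have its first $i$ block coordinates equal to $u$ and the others equal to $v$.

Suppose first that $0<i<b$. Cut $J$ between $u$ and $v$ into open intervals $J'$ and $J''$. Apply the induction hypothesis to the first $i$ block coordinates in $J'$, with the others held anywhere in $J''$. Apply it again to each resulting derivative, now for the last $b-i$ block coordinates in $J''$. This shows that $\partial_x^jP$ vanishes at $s^i$ for $j\le L(i)+L(b-i)$, hence for $j\le j_0$. Letting $v\to u$ gives the same conclusion at all points with equal block coordinates, which covers $s^0$ and $s^b$.

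Now put $\widetilde P=\partial_x^{j_0}P$, $v=u+\varepsilon$ and $\zeta_\varepsilon=\varepsilon^{-1/2}\mathbf 1_{(u,v)}$. Let $Q$ be the quantile function of $s^b$, which does not depend on $\varepsilon$. The quantile function of $s^i$ is

$$
Q+\sqrt\varepsilon\,(z_{l+i}-z_{l+b})\,\zeta_\varepsilon.
$$

So the $b+1$ points $s^i$ lie on one line of $L^2$. Using the extension (4), define the entire function

$$
\Phi_\varepsilon(y)=\widetilde P\big(\|Q\|^2+2y\langle Q,\zeta_\varepsilon\rangle+y^2,\;Q+y\zeta_\varepsilon\big).
$$

It has $b+1$ distinct zeros of size $O(\sqrt\varepsilon)$.

The unit vectors $\zeta_\varepsilon$ tend weakly to zero. Hence $(Q+y\zeta_\varepsilon)^{\otimes j}$ tends weakly to $Q^{\otimes j}$, and

$$
\Phi_\varepsilon(y)\longrightarrow\widetilde P\big(S(s^b)+y^2,\,s^b\big).
$$

The family is locally bounded, so the convergence is locally uniform. By Hurwitz's theorem, the limit vanishes at $y=0$ to order at least $b+1$, possibly identically. Thus $\widetilde P(\cdot,s^b)$ vanishes at $S(s^b)$ to order at least $\lceil(b+1)/2\rceil=\lfloor b/2\rfloor+1$. This gives all derivatives up to $j_0+\lfloor b/2\rfloor=L(b)$. QED.

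**Theorem 2.** *For every support of $m=n+1$ real points,*

$$
\tfrac12n\log_2n-\tfrac12(n-3)\;\le\;L(n)+1\;\le\;r^*\;\le\;n!\,.
$$

**Proof.** Let $\alpha=\frac12(\delta_{z_0}+\delta_{z_n})$, so that every $s_i$ equals $\frac12$. Apply Lemma 2 to any relation at $\alpha$, with all $n$ coordinates in a short interval around $\frac12$. It gives $o(\alpha)\ge L(n)+1$.

Next, $L(b)\ge\frac12b\log_2b-\frac12(b-1)$ by induction. Indeed, the convexity of $x\log_2x$ and the inequality $\lfloor b/2\rfloor\ge(b-1)/2$ give

$$
L(b)\ge\tfrac12b\log_2\tfrac b2-\tfrac12(b-2)+\tfrac12(b-1)=\tfrac12b\log_2b-\tfrac12(b-1).
$$

For the upper bound we use a standard fact (see Stanley, 1979). If $n$ homogeneous polynomials in $n$ variables have the origin as their only common complex zero, then the polynomial ring is a free module over the subring they generate. Its rank is the product of their degrees.

This applies to $p_1,\dots,p_n$. At a common zero, group the coordinates by their distinct non-zero values. The Vandermonde determinant forces the total weight $\sum g_i$ of each group to vanish, so there are no such groups.

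The second moment $S=z_n^2-\sum_i(z_i^2-z_{i-1}^2)s_i$ is a polynomial in $s$. By Cayley–Hamilton, it satisfies a monic equation of degree $n!$ with coefficients in $\mathbb R[p_1,\dots,p_n]\subseteq\mathcal F$. This is a relation of order at most $n!$ at every point. QED.

**Corollary 2.1.** *The WSE kernel has a valid rule if and only if $m=2$. A sum of two WSE kernels with distinct length-scales has one if and only if $m\le3$.*

**Proof.** Theorem 2 gives $r^*=1$ for $n=1$ and $r^*=2$ for $n=2$. Since $L(n)\ge n-1$, it gives $r^*\ge3$ for $n\ge3$. Apply Theorem 1. QED.

### 4.2 A matching construction for equally spaced supports

An affine change of the support only rescales the $\theta_j$. By Theorem 1 it does not change $r^*$, so we take $z_i=i$. Then $Q_\alpha(\tau)=\#\{i:s_i<\tau\}$.

We now let $s$ range over the whole cube $[0,1]^n$. Let $\mathcal E=H^1(0,1)^{\otimes n}$ be the mixed Sobolev space. Its squared norm is $\sum_\Lambda\|\partial_\Lambda F\|_{L^2}^2$, where $\Lambda\subseteq\{1,\dots,n\}$ and $\partial_\Lambda=\prod_{i\in\Lambda}\partial_i$.

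**Lemma 3.** *$\mathcal E$ is an algebra, and its symmetric elements restrict to elements of $\mathcal F$.*

**Proof.** Up to an equivalent norm, $H^1(0,1)$ has kernel $k_0(u,v)=1+\int_{\max(u,v)}^1d\tau$. Since $k_0^2=1+\int_{\max(u,v)}^1(4-2\tau)\,d\tau\preceq4k_0$, the tensor power $\mathcal E$ is an algebra. Its elements have the form

$$
F(s)=\sum_\Lambda\int h_\Lambda(\tau)\prod_{i\in\Lambda}\mathbf 1[s_i<\tau_i]\,d\tau,\qquad h_\Lambda\in L^2((0,1)^\Lambda).
$$

Average this formula over the permutations of $s$. For $\tau_1<\dots<\tau_j$, the number of tuples of distinct indices with $s_{i_l}<\tau_l$ for all $l$ is $\prod_{l=1}^j(Q_\alpha(\tau_l)-l+1)$. The average therefore has the form (4). QED.

**Theorem 3.** *For an equally spaced support of $m=n+1$ points,*

$$
r^*\le\tfrac12n\log_2n+n.
$$

*Consequently $r^*=\frac12m\log_2m+O(m)$.*

**Proof.** For an edge $e=\{i,j\}$ of the complete graph on $\{1,\dots,n\}$, put $\ell_e=|s_i-s_j|$. Counting the pairs separated by each $\tau$ gives

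$$
Y:=\sum_e\ell_e=\int_0^1Q_\alpha(n-Q_\alpha)=n\langle1,Q_\alpha\rangle-S.\tag{8}
$$

Put $\Delta(b)=\frac12b\log_2b+b-1$. We construct a function $\Pi(t,s)$, polynomial in $t$ and symmetric in $s$, with $\Pi(0,s)=1$ and two further properties:

1. Its degree in $t$ is at most $\Delta(n)$.
2. Every coefficient of the series $\exp(-tY)\,\Pi=\sum_d\Psi_dt^d$ lies in $\mathcal E$.

These suffice. For $R=\lfloor\Delta(n)\rfloor+1$, the coefficient of $t^R$ in $\Pi$ vanishes. By (8) and Lemma 3,

$$
P(x,\alpha)=\sum_{d=0}^R\Psi_d(\alpha)\frac{(n\langle1,Q_\alpha\rangle-x)^{R-d}}{(R-d)!}
$$

is then a relation at every point. Since $\Psi_0=1$, its order is at most $R$.

*Construction.* The product $\prod_e(1+t\ell_e)$ has the second property, but its degree is $\binom n2$. We expand it as a sum over graphs and suppress the graphs with too many edges at one scale.

For a set $T$ of edges, let $V(T)$ be its set of endpoints. Call $T$ *heavy* if $2|T|-|V(T)|\ge2$. Every superset of a heavy set is heavy. Let $\eta$ be smooth, equal to $0$ on $[0,\frac1{2n^2}]$ and to $1$ on $[n^{-2},\infty)$. Define

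$$
D_T=\Big(\sum_{\{i,j\}\subseteq V(T)}(s_i-s_j)^2\Big)^{1/2},\qquad\chi_T=\prod_{e\in T}\eta(\ell_e/D_T),
$$

with $\chi_T=0$ where $D_T=0$. Summing over all edge sets $H$, put

$$
\Pi(t,s)=\sum_Ht^{|H|}\prod_{e\in H}\ell_e\prod_{\substack{T\subseteq H\\T\text{ heavy}}}(1-\chi_T).\tag{9}
$$

*Degree.* Fix $s$ and a set $H$ whose coefficient in (9) is non-zero. We show by induction that any $b$ vertices span at most $\Delta(b)$ edges of $H$.

If their coordinates are all equal, they span no edge. Otherwise, split them at the largest gap between consecutive coordinates, into groups of sizes $i\le b/2$ and $b-i$. Let $T$ consist of the edges of $H$ that join the two groups.

If $\delta$ is the diameter of the $b$ coordinates, every $e\in T$ has $\ell_e\ge\delta/n$, while $D_T\le n\delta$. If $T$ were heavy, we would have $\chi_T=1$, and the coefficient would vanish. Hence

$$
2|T|\le|V(T)|+1\le i+|T|+1,
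$$

that is, $|T|\le i+1$. The binary entropy is at least $2x$ on $[0,\frac12]$, and this gives

$$
\Delta(i)+\Delta(b-i)+i+1\le\Delta(b).
$$

The first property follows.

*Regularity.* Expand the last product in (9) over families $\mathcal T$ of heavy sets, and write $U$ for the union of a family. Then

$$
\exp(-tY)\,\Pi=\sum_{\mathcal T}(-1)^{|\mathcal T|}\prod_{T\in\mathcal T}\chi_T\prod_{e\in U}t\ell_e\exp(-t\ell_e)\prod_{e\notin U}(1+t\ell_e)\exp(-t\ell_e).
$$

Since $\mathcal E$ is an algebra, we may treat factors separately. The series $(1+t\ell_e)\exp(-t\ell_e)$ has no linear term. Its coefficients are therefore $C^2$ functions of two variables, and they lie in $\mathcal E$.

For the remaining factors, split $\mathcal T$ into connected classes, where two sets are adjacent if they share an edge. Different classes have disjoint unions, so we may assume that there is only one class. A non-zero coefficient of $t^d$ then has the form

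$$
F=\Big(\prod_{T\in\mathcal T}\chi_T\Big)\,q\big((\ell_e)_{e\in U}\big),
$$

where $q$ is a homogeneous polynomial of degree $d\ge|U|$. It depends on $v=|V(U)|$ variables. Since $U$ is heavy, $2d-v\ge2$.

Where $F\ne0$, we have $D_T/(2n^2)\le\ell_e\le D_T$ for all $e\in T\in\mathcal T$. Shared edges make all the $D_T$ comparable and give $D_U\le C\sum_TD_T$. Thus $\ell_e\ge cD_U$ there, for every $e\in U$. It follows that $F$ is smooth on $\{D_U>0\}$.

Moreover, $F$ is homogeneous of degree $d$ and invariant under a common translation of its variables. Its derivatives of order $j$ are therefore $O(D_U^{d-j})$.

Cut $F$ smoothly into pieces supported where $D_U$ is comparable to a dyadic number $\delta$. In $[0,1]^v$, such a region has volume $O(\delta^{v-1})$. The norm of $\mathcal E$ involves at most $v$ derivatives of a piece, so its squared norm is

$$
O\big(\delta^{2(d-v)}\delta^{v-1}\big)=O(\delta^{2d-v-1})=O(\delta).
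$$

The pieces sum absolutely in $\mathcal E$. Hence $F\in\mathcal E$, which proves the second property. QED.

## 5 Examples and results

**Values of the threshold.** For the support $\{0,1,2,3\}$, put $y=s_3-s_1=Y/2$. Direct expansion gives

$$
y^3-\tfrac32\,y\sum_e\ell_e^2+\sum_e\ell_e^3=0.
$$

By (8) and Lemma 3, this is a cubic relation. Since $L(3)=2$, the threshold is exactly $3$.

Equally spaced supports with $m=2,3,4$ thus have $r^*=1,2,3$. The pattern breaks at $m=5$, where $r^*\ge L(4)+1=5$. For histograms with 256 equally spaced bins, Theorems 2 and 3 give $894\le r^*\le1274$.

**An indefinite kernel matrix.** The failure of the WSE kernel can be checked directly on the support $\{-1,0,1\}$. Consider the measures with weight vectors

$$
\alpha_j=\big(\tfrac jN,\,0,\,1-\tfrac jN\big),\quad0\le j\le N,\qquad\mu_j=\big(\tfrac{j-1}N,\,\tfrac1N,\,1-\tfrac jN\big),\quad1\le j\le N.
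$$

Give all of them length-scale $\rho$, and give the Dirac measure $\delta_0$ length-scale $\rho'$. Write $\theta=1/(2\rho^2)$ and $\theta'=1/(2M(\rho,\rho')^2)$. Suppose that a GP $X$ with covariance (3) exists on these inputs, and put

$$
Z=\sum_{j=1}^N\Big[\tfrac12X(\alpha_{j-1})+\tfrac12X(\alpha_j)-e^{-\theta/N}X(\mu_j)\Big].
$$

We have $S(\alpha_j)=1$ and $S(\mu_j)=1-1/N$, and $Q_{\mu_j}$ is the midpoint of $Q_{\alpha_{j-1}}$ and $Q_{\alpha_j}$. Put $h=\cosh(2\theta/N)-1$. By (2), the covariance of the $i$-th and $j$-th summands is $e^{2\theta(\kappa(\mu_i,\mu_j)-1)}\le1$, multiplied by $h$ if $i=j$ and by $h^2$ otherwise. Cauchy–Schwarz for $Z$ and $X(\delta_0)$ then requires

$$
A(\rho,\rho')^2\,e^{-2\theta'}N^2\big(1-e^{(\theta'-\theta)/N}\big)^2\le Nh+N^2h^2.\tag{10}
$$

As $N\to\infty$, the right side tends to zero, while the left side tends to $A(\rho,\rho')^2e^{-2\theta'}(\theta-\theta')^2$.

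For instance, take the rule (1) with $d=2$, $\rho=2$, $\rho'=4$ and $N=10$. The left side of (10) exceeds $0.00323$, and the right side is below $0.00314$. These 22 inputs already give an indefinite kernel matrix.

## 6 Conclusions

The pair-dependent length-scale of Candelieri et al. (2022) can be improved to a freely chosen local one only when the support has two points. On larger supports the obstruction is exact, and no fixed nugget removes it. Summing WSE kernels does remove it. For histograms with $m$ equally spaced bins, the necessary and sufficient number of terms is $\frac12m\log_2m+O(m)$, whatever their amplitudes and distinct length-scales.

The results have three limitations. First, they concern the ground metric $|z-z'|$ and rules of the form (3) that are valid for all smooth fields. They do not exclude input warping, varying amplitudes, or formulas designed for one particular field. Second, the parameter $\gamma$ in (6) depends on the support, the profile and the range, and we give no explicit bound for it. Third, for unequally spaced supports our upper bound is only $(m-1)!$. Whether $O(m\log m)$ components always suffice remains open.

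## Appendix A Proof of Lemma 1(ii)

Let $\Phi$ be a smooth function of finitely many functionals $\langle\varphi,\cdot\rangle$, with each $\varphi$ continuous on $[0,1]$. Write $\nabla^j\Phi(Q)(\tau_1,\dots,\tau_j)$ for the continuous kernel of its $j$-th derivative.

For $0=\tau_0<\tau_1<\dots<\tau_j<1$, let $Q^\tau$ equal $z_{i-1}$ on $(\tau_{i-1},\tau_i)$ for $i\le j$, and $z_j$ on $(\tau_j,1)$. Let $\widetilde Q^\tau$ be defined in the same way, except that it equals $Q_\alpha$ on $(\tau_j,1)$. The fundamental theorem of calculus along $u\mapsto\widetilde Q^{(\tau,u)}$ gives

$$
\Phi(\widetilde Q^\tau)=\Phi(Q^\tau)+\int_{\tau_j}^1(Q_\alpha(u)-z_j)\,\nabla\Phi(\widetilde Q^{(\tau,u)})(u)\,du.
$$

Start from $j=0$ and apply this identity repeatedly to the integrand. After $n+1$ steps the remainder vanishes by (5), leaving

$$
\Phi(Q_\alpha)=\sum_{j=0}^n\int_{\tau_1<\dots<\tau_j}\nabla^j\Phi(Q^\tau)(\tau)\prod_{i=1}^j\big(Q_\alpha(\tau_i)-z_{i-1}\big)\,d\tau.
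$$

Consequently

$$
\|\Phi\|_{\mathcal F_{\mathbb C}}\le C\sum_{j=0}^n\Big\|\sup_{\beta\in\mathcal X}|\nabla^j\Phi(Q_\beta)|\Big\|_{L^2}.\tag{11}
$$

Let $F$ be real and of the form (4), with each $h_j$ a finite sum of tensor products of continuous functions. Cauchy–Schwarz gives $\|\sup_\beta|\nabla^jF(Q_\beta)|\|_{L^2}\le C\|h\|$. By the chain rule, $\nabla^je^{\mathrm iF}$ is $e^{\mathrm iF}$ times a sum of tensor products of at most $j$ derivatives of $\mathrm iF$. So (11) yields $\|e^{\mathrm iF}\|\le C(1+\|h\|)^n$.

Such coefficients $h$ are dense, and the exponential is continuous on $\mathcal F_{\mathbb C}$ by Lemma 1(i). Hence $\|e^{\mathrm iF}\|\le C(1+\|F\|)^n$ for every $F\in\mathcal F$. The Fourier integral

$$
\psi(F_1,\dots,F_q)=\int\widehat\psi(\xi)\,e^{\mathrm i\sum_l\xi_lF_l}\,d\xi
$$

therefore converges in $\mathcal F_{\mathbb C}$. It depends continuously on $F_1,\dots,F_q$ by dominated convergence. QED.
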